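# Optimal unsupervised parameter selection for the elastic net without learning the signal subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent unsupervised parameter choice rules learn an $h$-dimensional signal subspace from $N$ noisy samples in $\mathbb R^m$, and then select the regularized solution closest to the projected observation. We ask how many samples are needed if only the parameter is wanted, and we determine the minimax regret of this problem for the elastic net. At noise level $\sigma$ and fixed confidence, the regret in prediction norm is of order $\sigma\sqrt m$ for $N\le ch$, and of order $\sigma\sqrt{h(1+N^{-1}\log m)}$ for $N\ge Ch$. In contrast, the rule based on principal components can have regret $\sigma\sqrt{hm/N}$. Our upper bound holds for every forward matrix and every sub-Gaussian noise of unknown law and level. It requires no spectral gap and is attained by a semidefinite program.

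## 1 Introduction

Consider the recovery of a signal $x\in\mathbb R^d$ from
$$y=Ax+\sigma w,$$
where the matrix $A\in\mathbb R^{m\times d}$ is known, but the level $\sigma$ and the law of the noise $w$ are not. The elastic net [21] produces a path of solutions
$$z^t(y)=\operatorname*{argmin}_z\ t\|Az-y\|^2+(1-t)J(z),\qquad J(z)=\|z\|_1+\alpha\|z\|^2, \tag{1}$$
where $\alpha>0$ is fixed and $t\in[0,1]$ has to be chosen. The *regret* of a choice is the amount by which its error exceeds the smallest error on the path of the given observation.

De Vito, Kereta and Naumova [7], building on [6], choose $t$ with the help of further noisy observations $y_1,\dots,y_N$, whose signals lie in the same $h$-dimensional subspace as $x$. Their method, OptEN, computes the projection $\widehat\Pi_{\rm PCA}$ onto the first $h$ principal components and looks for the point of the path nearest to $\widehat x=A^\dagger\widehat\Pi_{\rm PCA}y$. They point out that the aim is a good parameter rather than a good $\widehat x$. Their guarantees, however, go through the accuracy of $\widehat x$. This leads to our question: *is learning the parameter cheaper than learning the subspace, and what exactly does it cost?*

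**Existing parameter selection methods.** For Tikhonov regularization, [6, Theorem 8] bounds the regret when $N\gtrsim m$ and the nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_h$ of the covariance of $Ax$ dominate $\sigma^2$. That bound contains the terms $\sigma\sqrt h$ and $\lambda_h^{-1}\sqrt{hm/N}$. In [7] the subspace error is sharpened to $(\lambda_1/\lambda_h)\sqrt{(h+\sigma^2m)/N}$, and the elastic net parameter is controlled for $A=\mathsf{Id}$ and Bernoulli noise. General matrices are treated experimentally.

The later guarantees in [2, 4] use validation responses or clean signals, and compete with one parameter shared by all instances. Self-supervised criteria rely on a parametric noise model [15], on independence between coordinates, or on two observations of the same signal [11]; see the survey [14]. None of this is available here.

If the subspace is known to be spanned by $h$ columns of $A$, group-sparse regression estimates the signals with average error $\sigma\sqrt{h(1+N^{-1}\log d)}$, for Gaussian noise and under a restricted eigenvalue condition [12]. We allow any subspace and any matrix. In that generality no method estimates the signal to better than order $\sigma\sqrt{hm/N}$ (Remark 5.2).

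**Contributions.** We study the problem from three sides.

1. *Upper bound.* With $N\gtrsim h/\delta$ samples one can achieve, with probability $1-\delta$, a regret in prediction norm of order
$$\sigma\sqrt{h+\log(1/\delta)+\frac{h\log m}{\delta N}}.$$
For injective $A$ there is a corresponding bound for the reconstruction error (Theorem 3.5). Thus, at fixed confidence, $O(h+\log m)$ samples give the same guarantee as exact knowledge of the subspace. The underlying result applies to any finite family of denoisers (Proposition 3.3).

2. *Algorithm.* For fixed $\delta$, the same rate is attained when PCA is replaced by a semidefinite program of polynomial size (Theorem 4.2).

3. *Lower bounds.* In the worst case over $A$, each of the three terms is necessary. With fewer than $h/(16\delta)$ samples, no rule improves on the trivial choice $t=1$ by more than a constant factor (Theorem 5.1). OptEN can have regret $\sigma\sqrt{hm/N}$ even for Gaussian denoising (Proposition 5.3).

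**Approach.** An estimator of the signal selects well as soon as it is accurate along the *chords* of the path, as in minimum distance estimation [19]. These chords depend on the noise in $y$, so $y$ cannot be used to test accuracy along them. We test along chords of the paths of *other* samples, which act as instrumental variables, as in factor analysis [13]. Since the signals span only $h$ dimensions, the chords of $O(h)$ other samples are enough.

### 1.1 Outline

Section 2 states the model and reduces the path to a finite list. Section 3 proves the upper bound, and Section 4 presents the semidefinite algorithm. Section 5 contains the lower bounds and the comparison with OptEN. Section 6 discusses what remains open. Three auxiliary lemmas are proved in the Appendix.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $e_i$ for the canonical basis vectors. The $j$-th largest singular value of a matrix $M$ is $\mathrm{sv}_j(M)$, which is zero if $j>\operatorname{rank}M$. All projections are orthogonal, and $Q=AA^\dagger$ is the projection onto the range of $A$. A sign vector has independent entries, uniform on $\{\pm1\}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. Throughout, $A\neq0$, $1\le h\le m$, $0<\delta\le1/8$, and
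$$\varepsilon(K)=\sqrt{h+\log(1/\delta)+\frac{h\log K}{\delta N}}.$$

## 2 Problem setting

Let $(x_i,w_i)$, $i=0,\dots,N$, be independent and identically distributed. We observe $y_i=u_i+\sigma w_i$, where $u_i=Ax_i$. The parameter is to be chosen for the sample with index $0$, whose index we usually omit. We assume that

- **(H1)** $u$ lies almost surely in an unknown subspace $\mathcal W$ of dimension at most $h$;
- **(H2)** $\mathbb E\exp\langle v,w\rangle\le\exp(\|v\|^2/2)$ for all $v$.

The number $h$ is known, and $\Pi$ denotes the projection onto $\mathcal W$. Every centered sub-Gaussian noise satisfies (H2) after rescaling, so the models of [6, 7] are included. The noise may have dependent coordinates and may depend on the signal. If $w$ satisfies (H2), then so does $Mw$ whenever $\|M\|\le1$.

We use a single, standard concentration bound; compare [8].

**Lemma 2.1.** *Let $w_i$, $i\in S$, be independent and satisfy (H2). Let $P$ be a projection of rank at most $q$, independent of them. Then*
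$$\mathbb E\exp\Big(\tfrac14\sum_{i\in S}\|Pw_i\|^2\Big)\le e^{q|S|/2}.$$

*Proof.* Condition on $P$ and let $g$ be an independent standard Gaussian vector. Then
$$\mathbb Ee^{\|Pw_i\|^2/4}=\mathbb Ee^{\langle Pg,w_i\rangle/\sqrt2}\le\mathbb Ee^{\|Pg\|^2/4}\le2^{q/2}.$$
Multiply over $i\in S$. ∎

### 2.1 Elastic net minimization

As in [7, Section 2.2], we let $z^1$ be the least squares solution with the smallest penalty. Then $t\mapsto z^t$ is continuous on $[0,1]$, with $z^0=0$ and $Az^1=Qy$. Put $\rho(t)=\|Qy-Az^t\|$. The usual monotonicity argument shows that $\rho$ controls the motion of the path.

**Lemma 2.2.** *For $0\le t<t'\le1$ we have $\|Az^t-Az^{t'}\|^2\le\rho(t)^2-\rho(t')^2$.*

*Proof.* By continuity assume $0<t<t'<1$. Let $r_t=Qy-Az^t$ and $\gamma_t=2t/(1-t)$. Optimality in (1) means $\gamma_tA^\top r_t\in\partial J(z^t)$. Put $g=A(z^{t'}-z^t)=r_t-r_{t'}$. Monotonicity of $\partial J$ gives $\langle\gamma_{t'}r_{t'}-\gamma_tr_t,g\rangle\ge0$, that is,
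$$(\gamma_{t'}-\gamma_t)\langle r_{t'},g\rangle\ge\gamma_t\|g\|^2.$$
Hence $\langle r_{t'},g\rangle\ge0$, and $\|r_t\|^2=\|r_{t'}+g\|^2\ge\|r_{t'}\|^2+\|g\|^2$. ∎

In particular, $\rho$ is nonincreasing and $\rho(1)=0$. Given $\tau\ge0$ and $K\in\mathbb N$, define the grid
$$t_k(y)=\min\{t:\ \rho(t)^2\le k\tau^2/K\},\qquad k=0,\dots,K-1. \tag{2}$$

### 2.2 Loss functionals

**Definition 2.3.** For $B\in\{\mathsf{Id},A^\dagger\}$, the *loss* and the *regret* are
$$L(t)=\|BA(z^t-x)\|,\qquad \operatorname{Reg}(t)=L(t)-\min_{t'\in[0,1]}L(t').$$
We set $\kappa=1$ if $B=\mathsf{Id}$, and $\kappa=\|A\|\|A^\dagger\|$ if $B=A^\dagger$.

These two choices correspond to the modified and the projected loss of [7]. If $A$ is injective, the second is the reconstruction error $\|z^t-x\|$. In both cases $\|B\|\|Az\|\le\kappa\|BAz\|$ for all $z$.

**Lemma 2.4.** *Let $\nu=\sigma\|Qw\|$. Then $\operatorname{Reg}(t_0)\le\|B\|\nu$. If $\tau\ge2\kappa\nu$, then $\min_k\operatorname{Reg}(t_k)\le\|B\|\tau/\sqrt K$.*

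*Proof.* Since $Az^{t_0}=Qy$, we have $L(t_0)\le\|B\|\nu$. A minimizer $t_{\rm opt}$ of $L$ therefore satisfies
$$\rho(t_{\rm opt})\le\nu+\|A(z^{t_{\rm opt}}-x)\|\le(1+\kappa)\nu\le\tau.$$
Choose $k\le K-1$ with $0\le\rho(t_{\rm opt})^2-k\tau^2/K\le\tau^2/K$. By continuity $\rho(t_k)^2=k\tau^2/K$, so Lemma 2.2 gives $\|Az^{t_k}-Az^{t_{\rm opt}}\|\le\tau/\sqrt K$. ∎

### 2.3 Empirical estimators

The grid leads to the following *list problem*. The triples $(u_i,w_i,\mathcal F_i)$ are independent and identically distributed, (H1) and (H2) hold, and $\mathcal F_i$ is a nonempty set of at most $K$ vectors. The dependence within a triple is arbitrary. We observe all $y_i$ and $\mathcal F_i$, and seek an element of $\mathcal F_0$ close to $u$.

Define the set of chords of $\mathcal F_i$ and the associated seminorm by
$$\mathcal C_i=\Big\{\frac{f-f'}{\|f-f'\|}:\ f\ne f'\in\mathcal F_i\Big\}\cup\{0\},\qquad |b|_i=\max_{v\in\mathcal C_i}\langle v,b\rangle.$$
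The set $\mathcal C_i$ is symmetric and has at most $K^2$ elements.

**Lemma 2.5.** *If $\widehat f$ is a point of $\mathcal F_0$ nearest to a vector $\widehat u$, then*
$$\|\widehat f-u\|\le\min_{f\in\mathcal F_0}\|f-u\|+2|\widehat u-u|_0.$$

*Proof.* For every $f\in\mathcal F_0$,
$$\|\widehat f-u\|^2-\|f-u\|^2=\|\widehat f-\widehat u\|^2-\|f-\widehat u\|^2+2\langle\widehat f-f,\widehat u-u\rangle\le2\|\widehat f-f\|\,|\widehat u-u|_0.$$
Now use $\|\widehat f-f\|\le\|\widehat f-u\|+\|f-u\|$. ∎

From now on $n=\lfloor N/3\rfloor$, and $I,I_1,I_2$ are disjoint subsets of $\{0,\dots,N\}$ of size $n$, with $0\in I$.

## 3 Regret bounds

In this section we assume $n\ge80h/\delta$ and set $q=16h$ and $s=\lceil\delta n/16\rceil$. Then
$$q+4s\le\delta n/2,\qquad \frac{h\log n}{\delta n}\lesssim h+\log(1/\delta). \tag{3}$$
The second inequality holds because $(\log n)/n$ is decreasing for $n\ge3$.

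### 3.1 Finite lists

For a matrix $E$ with columns $E_i$, $i\in I$, let
$$\Phi(E)=\max\ \min_{i\in S}\|P_TE_i\|.$$
The maximum runs over disjoint $T,S\subset I$ with $|T|=q$ and $|S|=s$, and over all choices of $v_j\in\mathcal C_j$ for $j\in T$. Here $P_T$ is the projection onto $\operatorname{span}\{v_j:j\in T\}$. Thus $\Phi(E)$ is large when many columns of $E$ are visible from a few chords of other samples. For pure noise this is unlikely.

**Lemma 3.1.** *Let $(w_i,\mathcal C_i)$, $i\in I$, be independent pairs, where $w_i$ satisfies (H2) and $\mathcal C_i$ is any nonempty set of at most $K^2$ vectors. There is a number $\phi_K\lesssim\varepsilon(K)$, depending only on $K,h,n,\delta$, such that $W=[w_i]_{i\in I}$ satisfies $\mathbb P(\Phi(W)>\phi_K)\le\delta/4$.*

*Proof.* For fixed $T$ and $S$, the sets $\mathcal C_j$, $j\in T$, are independent of the vectors $w_i$, $i\in S$. Lemma 2.1 and a union bound give
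$$\mathbb P(\Phi(W)>\phi)\le(nK^2)^q(en/s)^s\,e^{qs/2-s\phi^2/4}.$$
The right-hand side equals $\delta/4$ for
$$\phi^2=\phi_K^2:=2q+4\log\frac{en}s+\frac4s\Big(q\log(nK^2)+\log\frac4\delta\Big).$$
By (3), $\phi_K\lesssim\varepsilon(K)$. ∎

The next lemma is the key step. If errors in a low-dimensional space are each visible from their own chord, then many of them are visible from a few other chords. It is related to the fact that perturbed identity matrices have high rank [1].

**Lemma 3.2.** *Let $G$ be a finite set with $|G|>q$. Let the vectors $\Delta_i$, $i\in G$, lie in a subspace of dimension at most $2h$, and let $v_i$ be unit vectors with $\langle v_i,\Delta_i\rangle>r\ge0$. Then there is $T\subset G$ with $|T|=q$ such that $\|P_T\Delta_i\|>r/5$ for at least half of the indices $i\in G\setminus T$.*

*Proof.* Let $P$ be the projection onto the subspace. Fix $G'\subset G$ with $|G'|=q+1$. Let $V=[v_i]_{i\in G'}$, and let $H$ be the projection onto the row space of $PV$. Then
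$$PVH=PV,\qquad\sum_iH_{ii}\le2h=q/8,\qquad\sum_i\|VHe_i\|^2\le q+1.$$
By Markov's inequality, at least half of the indices $i\in G'$ satisfy both $H_{ii}\le1/2$ and $\|VHe_i\|\le2$.

For such an $i$, put $a=VHe_i-H_{ii}v_i$. This vector lies in the span of the $v_j$ with $j\in G'\setminus\{i\}$. Moreover, $\|a\|\le5/2$ and $Pa=(1-H_{ii})Pv_i$. Hence $\langle a,\Delta_i\rangle>r/2$, which gives $\|P_{G'\setminus\{i\}}\Delta_i\|>r/5$.

Summing over $G'$, we see that $\|P_T\Delta_i\|>r/5$ holds for at least half of all pairs $(T,i)$ with $|T|=q$ and $i\in G\setminus T$. Some $T$ does at least as well as the average. ∎

We now replace the principal subspace by one that leaves the least visible residual. With $Y=[y_i]_{i\in I}$, let
$$\widehat\Pi\in\operatorname*{argmin}_{P}\ \Phi\big((\mathsf{Id}-P)Y\big),\qquad\widehat u=\widehat\Pi y, \tag{4}$$
where $P$ ranges over the compact set of projections of rank at most $h$. We take the lexicographically smallest minimizer, so that $\widehat\Pi$ is invariant under permutations of the samples. It need not be close to $\Pi$.

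**Proposition 3.3.** *In the list problem, let $\widehat f$ be a point of $\mathcal F_0$ nearest to the vector $\widehat u$ in (4). With probability at least $1-\delta$,*
$$\|\widehat f-u\|\le\min_{f\in\mathcal F_0}\|f-u\|+20\sigma\phi_K.$$

*Proof.* Put $E=\sigma W$ and $\widehat E=(\mathsf{Id}-\widehat\Pi)Y$. Since $\Pi$ competes in (4), we have $\Phi(\widehat E)\le\sigma\Phi((\mathsf{Id}-\Pi)W)$. Apply Lemma 3.1 to $W$ and to $(\mathsf{Id}-\Pi)W$. With probability at least $1-\delta/2$,
$$\Phi(E)\le\sigma\phi_K\quad\text{and}\quad\Phi(\widehat E)\le\sigma\phi_K. \tag{5}$$

The errors $\Delta_i=\widehat\Pi y_i-u_i=E_i-\widehat E_i$ lie in $\mathcal W+\operatorname{range}\widehat\Pi$, which has dimension at most $2h$. Let
$$G=\{i\in I:\ |\Delta_i|_i>10\sigma\phi_K\},$$
and for $i\in G$ pick a chord $v_i\in\mathcal C_i$ attaining $|\Delta_i|_i$.

Suppose that (5) holds and $|G|\ge q+4s$. Lemma 3.2 gives a set $T$ and at least $2s$ indices $i\notin T$ with $\|P_T\Delta_i\|>2\sigma\phi_K$. Either $s$ of them satisfy $\|P_TE_i\|>\sigma\phi_K$, or $s$ of them satisfy $\|P_T\widehat E_i\|>\sigma\phi_K$. Both cases contradict (5).

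So (5) and (3) imply $|G|\le\delta n/2$. By exchangeability, $\mathbb P(0\in G)=\mathbb E|G|/n\le\delta$. Lemma 2.5 completes the proof. ∎

### 3.2 The whole path

It remains to choose the grid without knowing $\sigma$. Using the batch $I_1$, set
$$D=\mathrm{sv}_{h+1}\big([Qy_i]_{i\in I_1}\big),\qquad\tau=4\kappa\sqrt{3h}\,D,\qquad K=\lceil\kappa^2(m+n)\rceil. \tag{6}$$

**Lemma 3.4.** *With probability at least $1-\delta$, the grid given by (2) and (6) satisfies*
$$\min_k\operatorname{Reg}(t_k)\lesssim\sigma\|B\|\sqrt{h+\log(1/\delta)}.$$

*Proof.* Let $E=[\sigma Qw_i]_{i\in I_1}$ and $\nu_i=\|E_i\|$. The matrix in (6) differs from $E$ by a matrix of rank at most $h$. This has two consequences.

First, $D\le\|E\|$. Apply Lemma 2.1 to the rank one projections onto the points of a $1/2$-net of the unit sphere with at most $5^m$ elements. Since $\log(1/\delta)\le n$, we obtain $D\lesssim\sigma\sqrt{m+n}$ with probability at least $1-\delta/4$.

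Second, there is a matrix $E'$ of rank at most $2h$ with $\|E-E'\|\le D$. Among the columns of $E'$, choose a basis of its range with maximal volume. By Cramer's rule, every column of $E'$ has coefficients of modulus at most one in this basis. Enlarge the index set of the basis to a set $T\subset I_1$ of size $q$. Every $E_i$ is then within distance $\sqrt{1+2h}\,D$ of $\operatorname{span}\{E_j:j\in T\}$. If $P_T$ is the projection onto this span, we get
$$\nu_i\le\|P_TE_i\|+\sqrt{3h}\,D.$$

Apply Lemma 3.1 on $I_1$ to the vectors $Qw_i$ and the sets $\mathcal C_i=\{Qw_i\}$. With probability at least $1-\delta/4$, fewer than $q+s$ of the numbers $\nu_i$ exceed $\sigma\phi_1+\sqrt{3h}\,D$. By exchangeability, $\nu$ exceeds the $(q+s)$-th largest $\nu_i$ with probability at most $(q+s)/(n+1)\le\delta/2$. Hence, with probability at least $1-\delta$,
$$D\lesssim\sigma\sqrt{m+n}\quad\text{and}\quad\nu\le\sigma\phi_1+\sqrt{3h}\,D.$$

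If $\nu\le2\sqrt{3h}\,D$, then $\tau\ge2\kappa\nu$, and Lemma 2.4 bounds $\min_k\operatorname{Reg}(t_k)$ by $\|B\|\tau/\sqrt K\lesssim\sigma\|B\|\sqrt h$. Otherwise $\nu\le2\sigma\phi_1$, and $\operatorname{Reg}(t_0)\le2\sigma\|B\|\phi_1$. ∎

Conditionally on the batch $I_1$, the observations $By_i$ and the lists
$$\mathcal F_i=\{BAz^{t_k(y_i)}(y_i):\ 0\le k<K\},\qquad i\notin I_1, \tag{7}$$
form a list problem with subspace $B\mathcal W$ and noise level $\sigma\|B\|$.

**Theorem 3.5.** *Assume (H1), (H2) and $N\ge500h/\delta$. Let $\widehat t$ be the grid point selected by Proposition 3.3 for the lists (7), with $\delta/2$ in place of $\delta$. Then, with probability at least $1-\delta$,*
$$\operatorname{Reg}(\widehat t\,)\lesssim\sigma\|B\|\sqrt{h+\log(1/\delta)+\frac{h\log(\kappa m)}{\delta N}}.$$

*Proof.* We have $n\ge160h/\delta$, so Lemma 3.4 and Proposition 3.3 apply with $\delta/2$. Together they give $\operatorname{Reg}(\widehat t\,)\lesssim\sigma\|B\|\varepsilon(K)$. Finally, $\log K\lesssim\log(\kappa m)+\log n$, and (3) absorbs the term with $\log n$. ∎

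**Remark 3.6.** The proof uses only the convexity of $J$, the continuity of $t\mapsto Az^t$, and the identity $Az^1=Qy$. It therefore covers Tikhonov regularization as well. At fixed confidence, it removes from [6, Theorem 8] both the eigenvalue condition and the polynomial dependence on $m$.

## 4 Semidefinite algorithm

Problem (4) is not convex. We now give a convex alternative, again starting with the list problem. Let $\mathcal C=\bigcup_{j\in I_2}\mathcal C_j$ and $Y=[y_i]_{i\in I}$, and solve
$$\widehat H\in\operatorname*{argmin}\Big\{\max_{v\in\mathcal C}\ v^\top Y(\mathsf{Id}-H)Y^\top v\ :\ 0\preceq H\preceq\mathsf{Id},\ \operatorname{trace}H\le h\Big\}. \tag{8}$$
We take the minimizer of least Frobenius norm. It is unique, and hence equivariant under permutations of the samples in $I$. The empirical estimator is
$$\widehat u=\frac1{1-\widehat H_{00}}\sum_{i\in I\setminus\{0\}}\widehat H_{i0}\,y_i, \tag{9}$$
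with $\widehat u=0$ if $\widehat H_{00}=1$.

Program (8) is the relaxation used in [16] for the outer radii of a point set, applied here to the points $Y^\top v$. It has an $n\times n$ matrix variable and at most $nK^2$ chords. If $\mathcal C$ were the whole unit sphere, it would be a relaxation of PCA.

> **Algorithm 1.**
> **Input:** $y,y_1,\dots,y_N$, the matrices $A$ and $B$, and the numbers $\alpha$ and $h$.
> 1. Compute $\tau$ and $K$ from (6).
> 2. Compute the lists (7) for $i\in I_2\cup\{0\}$.
> 3. Solve (8) and form (9), with $By_i$ in place of $y_i$.
>
> **Output:** a grid point $\widehat t=t_k(y)$ for which $BAz^{t_k}(y)$ is nearest to $\widehat u$.

The analysis needs to compare the chords of a new sample with those already seen. The following lemma does this by means of $D$-optimal designs [10]. It is proved in Appendix A.1.

**Lemma 4.1.** *There is a probability measure $\pi$ on $\mathcal C$, depending only on $\mathcal C$ and $\mathcal W$, such that with probability at least $1-2h/n$,*
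$$|b|_0^2\le5h\int\langle v,b\rangle^2\,d\pi(v)\qquad\text{for all }b\in\mathcal W.$$

**Theorem 4.2.** *Assume (H1), (H2) and $N\ge500h/\delta$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$\operatorname{Reg}(\widehat t\,)\lesssim\sigma\|B\|\sqrt{\frac h\delta\Big(1+\frac{\log(\kappa m)}N\Big)}.$$

*Proof.* Consider first the list problem. Write $Y=U+\sigma W$ and $b_i=U(\mathsf{Id}-\widehat H)e_i\in\mathcal W$. If $\widehat H_{00}<1$, then (9) gives
$$(1-\widehat H_{00})(\widehat u-u)=-b_0+\sigma\sum_{i\in I\setminus\{0\}}\widehat H_{i0}w_i. \tag{10}$$

*The noise term.* By exchangeability, $\mathbb E\widehat H_{00}\le h/n$. So $\widehat H_{00}\le8h/(\delta n)\le1/2$ with probability at least $1-\delta/8$. Since $\widehat H^2\preceq\widehat H$, we also have $\sum_i\widehat H_{i0}^2\le\widehat H_{00}$. The set $\mathcal C_0$ is independent of the $w_i$ with $i\ne0$. By Lemma 2.1, with probability at least $1-\delta/8$,
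$$\max_{v\in\mathcal C_0}\sum_{i\in I\setminus\{0\}}\langle v,w_i\rangle^2\le2n+4\log(8K^2/\delta)\lesssim n+\log K.$$
On these two events, the Cauchy–Schwarz inequality yields
$$\Big|\sum_{i\in I\setminus\{0\}}\widehat H_{i0}w_i\Big|_0^2\lesssim\frac h\delta\Big(1+\frac{\log K}n\Big).$$

*The signal term.* Let $\Lambda=\max_{v\in\mathcal C}\|W^\top v\|$. Since $\mathcal C$ is independent of $W$, Lemma 2.1 and Jensen's inequality give
$$\mathbb E\Lambda^2\le2n+4\log(nK^2)\lesssim n+\log K.$$
The projection onto the row space of $U$ is feasible in (8), with value at most $\sigma^2\Lambda^2$. Hence, for every $v\in\mathcal C$,
$$\|(\mathsf{Id}-\widehat H)U^\top v\|\le\|(\mathsf{Id}-\widehat H)^{1/2}Y^\top v\|+\sigma\|W^\top v\|\le2\sigma\Lambda.$$
In other words, $\sum_{i\in I}\langle v,b_i\rangle^2\le4\sigma^2\Lambda^2$. Integrate with respect to $\pi$, which does not depend on the samples in $I$. By exchangeability,
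$$\mathbb E\int\langle v,b_0\rangle^2\,d\pi(v)\le\frac{4\sigma^2\,\mathbb E\Lambda^2}n.$$
Markov's inequality and Lemma 4.1 now show that, with probability at least $1-\delta/4$,
$$|b_0|_0^2\lesssim\frac{\sigma^2h}\delta\Big(1+\frac{\log K}n\Big).$$

By (10), the same bound holds for $|\widehat u-u|_0^2$ with probability at least $1-\delta/2$. Apply this to the lists (7), and use Lemma 2.5 together with Lemma 3.4 at level $\delta/2$. The claim follows from $\log K\lesssim\log(\kappa m)+n$. ∎

## 5 Lower bounds and comparison

### 5.1 Minimax regret

Let $B=\mathsf{Id}$. For a matrix $A$, let $\mathfrak R(A)$ be the infimum of all $r$ for which some rule, possibly randomized, satisfies
$$\mathbb P\big(\operatorname{Reg}(\widehat t\,)>\sigma r\big)\le\delta$$
under every law obeying (H1) and (H2). The rule may know $\sigma$. Let $\mathfrak R$ be the supremum of $\mathfrak R(A)$ over all matrices with $m$ rows.

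**Theorem 5.1.** *For every $\alpha>0$,*
$$\mathfrak R\asymp\begin{cases}\sqrt{m+\log(1/\delta)},&N\le h/(16\delta),\\[4pt]\sqrt{h+\log(1/\delta)+\dfrac{h\log m}{\delta N}},&N\ge500h/\delta.\end{cases}$$
*The lower bounds hold even if $x$ is supported on a fixed set of $h$ coordinates, and $w$ is independent of $x$ with covariance proportional to $\mathsf{Id}$.*

*Proof.* The second upper bound is Theorem 3.5. The first follows from $\operatorname{Reg}(1)\le\sigma\|w\|$ and Lemma 2.1.

For the lower bounds we take $\sigma=1$, since scaling $A$ and $y$ together only reparametrizes the path. Let $p=4\delta\le1/2$, and let $\beta,\beta'$ denote Bernoulli variables with mean $p$. All variables introduced below are independent unless stated otherwise. When the law of the signal is drawn at random, a lower bound on the averaged failure probability holds for at least one fixed law.

*Step 1: $\mathfrak R\gtrsim\sqrt{h+\log(1/\delta)}$ for every $N$.* Let $\ell^2=\max\{h,\log(1/p)\}$ and $\zeta=\beta\ell\xi/\sqrt h$, where $\xi$ is a sign vector in $\mathbb R^h$. Then $\zeta$ satisfies (H2). This is clear if $\ell^2=h$. Otherwise $p\ell^{2k}\le k!\le(2k)!/(2^kk!)$ for all $k\ge1$, and so
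$$\mathbb Ee^{\langle v,\zeta\rangle}\le1+p\big(\cosh(\ell\|v\|)-1\big)\le e^{\|v\|^2/2}.$$

Let $A$ embed $\mathbb R^h$ as the first $h$ coordinates of $\mathbb R^m$. Let $w$ consist of $\zeta$ followed by $m-h$ signs multiplied by $\ell\sqrt{p/h}\le1$. Let $x$ be an independent copy of $\zeta$.

The events $\{x\ne0,\zeta=0\}$ and $\{x=0,\zeta\ne0\}$ each have probability $p(1-p)\ge2\delta$, and the data have the same conditional law on both. On the first, $u=Qy=Az^1$. On the second, $u=0=Az^0$. In both cases the optimal loss is zero and $\|Qy\|=\ell$. Every point is at distance at least $\ell/2$ from $0$ or from $Qy$. Hence every rule has regret at least $\ell/2$ with probability at least $2\delta$.

*Step 2: $\mathfrak R\gtrsim\sqrt m$ for $N\le h/(16\delta)$.* Let the columns of $A$ be all elements of $\{\pm1\}^m$, so that $Q=\mathsf{Id}$. Draw sign vectors $\theta_1,\dots,\theta_h\in\mathbb R^m$. Given these, let $u_i=\beta_i'\theta_{j_i}$ and $w_i=\beta_i\xi_i$, where $j_i$ is uniform on $\{1,\dots,h\}$ and $\xi_i$ is a sign vector.

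Let $F$ be the event that no $i\ge1$ has $\beta_i'=1$ and $j_i=j_0$. Then $\mathbb P(F)\ge1-Np/h\ge3/4$. Conditionally on either of the events
$$F\cap\{\beta_0'=1,\ \beta_0=0\},\qquad F\cap\{\beta_0'=0,\ \beta_0=1\},$$
the training data have the same law, and $y$ is a sign vector independent of them. As in Step 1, the regret is at least $\sqrt m/2$ with probability at least $\frac34\cdot2\delta>\delta$.

*Step 3: $\mathfrak R\gtrsim\sqrt\mu$ for $N\ge h/\delta$, where $\mu=h\log m/(\delta N)$.* By Step 1 we may assume that $\mu$ exceeds a large absolute constant. Since $\log m\ge\mu h$, the integer $k_0=\lfloor m^{1/9}/h\rfloor$ is then at least $\max\{16,m^{1/10}\}$. Put
$$K=hk_0,\qquad a^2=\frac{h\log k_0}{10\,\delta N}.$$
We have $m\ge K^9$, $a\ge\sqrt\mu/10\ge24$ and $a\le\sqrt K\le K/4$.

Write $\mathbb R^m=\mathbb R\times\mathbb R^K\times\mathbb R^{m-K-1}$, where the first two factors have the basis $e_0,e_1,\dots,e_K$. Let $w=(\epsilon,g,\xi)$, where $\epsilon$ is a sign, $g$ is standard Gaussian and $\xi$ is a sign vector. Take the matrix $A$ and the number $M$ from Lemma A.2.

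Split $\{e_1,\dots,e_K\}$ into $h$ sets $\Theta_j$ of size $k_0$, and draw $\theta_j$ uniformly from $\Theta_j$. Let $u_i=\beta_i(Me_0+a\theta_{j_i})$, with $j_i$ as in Step 2. Each nonzero signal is one of $h$ columns of $A$.

Condition on $\beta_0=1$. Given the labels $(\beta_i,j_i)$, only the middle factor carries information about the $\theta_j$. So Lemma A.1 gives $L(\widehat t\,)\ge a/4$ with probability at least $1/2$. By Chebyshev's inequality, $\|g\|_\infty\le K$ with probability at least $15/16$, and in that case $\min_tL(t)\le3$ by Lemma A.2. Therefore
$$\mathbb P\big(\operatorname{Reg}(\widehat t\,)\ge a/8\big)\ge4\delta\Big(\frac12-\frac1{16}\Big)>\delta.\qquad∎$$

**Remark 5.2.** Tuning is strictly easier than estimation. Let $A=\mathsf{Id}$, $m\ge4$ and $N\ge h/\delta$. Apply Lemma A.1 with each $\Theta_j$ a $1/2$-separated set of $2^m$ points in the unit ball. For every estimator, there is then a law with Gaussian noise satisfying (H1) under which $\|\widehat x-x\|\gtrsim\sigma\sqrt{hm/(\delta N)}$ with probability at least $2\delta$. Thus Theorem 3.5 cannot be obtained from any uniform bound on $\|\widehat x-x\|$.

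### 5.2 Comparison with OptEN

The polynomial dependence on $m$ in [7] is a property of the rule itself. Let $\widehat t_{\rm PCA}$ be an exact minimizer of $\|z^t-\widehat x\|$, where $\widehat x=\widehat\Pi_{\rm PCA}y$.

**Proposition 5.3.** *Let $A=\mathsf{Id}$, let $w$ be standard Gaussian, and let $x$ be an independent sign vector on the first $h$ coordinates and zero elsewhere. There is $c=c(\alpha)>0$ with the following property. If $m\ge2$, $h\le N\le cm/\log m$ and $\sigma=320\sqrt{N/m}$, then with probability at least $0.9$,*
$$\operatorname{Reg}(\widehat t_{\rm PCA})\ge\frac{\sqrt h}2=\frac\sigma{640}\sqrt{\frac{hm}N}.$$

*Proof.* Taking $c$ small makes $m$ large and $\sigma\sqrt{\log m}$ small. Let $Y=[y_1,\dots,y_N]$. The smallest singular value of a $k\times N$ standard Gaussian matrix is at least $\sqrt k-\sqrt N-3$ with probability at least $1-e^{-9/2}$ [5]. Applied to the last $m-h$ rows of $Y$, this gives $\mathrm{sv}_N(Y)\ge\sigma\sqrt m/2$.

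Moreover, $\mathbb E\|Y^\top x\|^2=Nh(1+\sigma^2)\le2Nh$ and $\mathbb E\|\widehat\Pi_{\rm PCA}w\|^2=h$. So with probability at least $0.9$, the singular value bound holds together with
$$\|Y^\top x\|^2\le100Nh,\qquad\|\widehat\Pi_{\rm PCA}w\|^2\le50h,\qquad\|w\|_\infty\le2\sqrt{\log m}.$$
The range of $\widehat\Pi_{\rm PCA}$ lies in that of $Y$. Hence
$$\|\widehat x\|\le\frac{\|Y^\top x\|}{\mathrm{sv}_N(Y)}+\sigma\sqrt{50h}\le\frac{\sqrt h}8.$$
Since $z^0=0$ lies on the path, the selected solution has norm at most $2\|\widehat x\|$. Its loss is therefore at least $3\sqrt h/4$.

On the other hand, take $\lambda=2\sigma\|w\|_\infty$ and $t=1/(1+\lambda)$. The entries of $z^t$ are those of $y$, soft-thresholded at $\lambda/2$ and divided by $1+\alpha\lambda$. They vanish outside the support of $x$, and on the support they differ from those of $x$ by at most $(1+\alpha)\lambda\le1/4$. So the optimal loss is at most $\sqrt h/4$. ∎

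In this example, let $N$ be a large constant multiple of $h+\log m$. With probability at least $0.9$, Algorithm 1 then has regret $O(\sigma\sqrt h)$, which is smaller by a factor of order $\sqrt{m/N}$.

## 6 Conclusion and future work

We have determined the minimax regret of unsupervised parameter selection for the elastic net, in the prediction norm and in the worst case over the forward matrix. Training samples become useful at $N\asymp h/\delta$. Beyond that point the ambient dimension enters only through a logarithm, although the signal itself may remain impossible to estimate accurately.

Several questions remain. The semidefinite rule has $h/\delta$ where the optimal rule has $h+\log(1/\delta)$, and we have not tested it numerically. Steps 2 and 3 of Theorem 5.1 use exponentially many columns, so better rates may hold for particular matrices. Our results concern the loss of the selected solution, not the distance $|\widehat t-t_{\rm opt}|$. Finally, for non-injective $A$ they do not control the component of the error in $\ker A$.

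## A Appendix - Supplementary proofs

### A.1 Proof of Lemma 4.1

For a finite set $\mathcal A$ of vectors, let $\Sigma(\mathcal A)$ maximize the determinant, computed on $\operatorname{span}\mathcal A$, over the convex hull of $\{aa^\top:a\in\mathcal A\}$. The maximizer is unique by strict concavity of $\log\det$. Differentiating in the direction $aa^\top-\Sigma(\mathcal A)$ gives the Kiefer–Wolfowitz bound [10]
$$a^\top\Sigma(\mathcal A)^{-1}a\le\dim\operatorname{span}\mathcal A,\qquad a\in\mathcal A.$$

Let $\mathcal A_j=\Pi\mathcal C_j$ for $j\in I_2\cup\{0\}$. We work on the span of all these sets, which has dimension at most $h$. If it is trivial, there is nothing to prove. Put
$$\Sigma=\Sigma\Big(\bigcup_i\mathcal A_i\Big),\qquad\Sigma_{-j}=\Sigma\Big(\bigcup_{i\ne j}\mathcal A_i\Big).$$
Write $\Sigma=\sum_j\omega_jS_j$, where the $\omega_j$ are convex weights and $S_j\in\operatorname{conv}\{aa^\top:a\in\mathcal A_j\}$. All but at most $2h$ indices have $\omega_j\le1/(2h)$. For such an index,
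$$\frac{\det(\Sigma-\omega_jS_j)}{\det\Sigma}\ge1-\omega_j\operatorname{trace}(\Sigma^{-1}S_j)\ge\frac12.$$
Since every $\mathcal A_i$ contains $0$, the matrix $\Sigma-\omega_jS_j$ competes in the definition of $\Sigma_{-j}$. So $\Sigma_{-j}$ is invertible on the whole span, and $\det\Sigma_{-j}\ge\frac12\det\Sigma$. For $a\in\mathcal A_j$, maximality of $\Sigma$ gives
$$2\det\Sigma_{-j}\ge\det\frac{h\Sigma_{-j}+aa^\top}{h+1}\ge e^{-1}\Big(1+\frac{a^\top\Sigma_{-j}^{-1}a}h\Big)\det\Sigma_{-j}.$$
Hence $a^\top\Sigma_{-j}^{-1}a\le5h$, that is, $aa^\top\preceq5h\Sigma_{-j}$ for all $a\in\mathcal A_j$.

By exchangeability, this last property fails for $j=0$ with probability at most $2h/(n+1)$. It remains to choose $\pi$, as a function of $\mathcal C$ and $\mathcal W$, so that $\Sigma_{-0}=\int(\Pi v)(\Pi v)^\top d\pi(v)$. ∎

### A.2 Lemmas for Theorem 5.1

**Lemma A.1.** *Let $N\ge h/\delta$. Let each of the sets $\Theta_1,\dots,\Theta_h$ consist of $k_0\ge16$ points of the unit ball at mutual distance at least $1/2$, and put $a^2=h\log k_0/(10\delta N)$. Suppose we observe*
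$$\beta_i,\qquad j_i,\qquad\beta_ia\theta_{j_i}+g_i,\qquad i=0,\dots,N.$$
*Here $\theta_j$ is uniform on $\Theta_j$, $\beta_i$ is Bernoulli with mean $4\delta$, $j_i$ is uniform on $\{1,\dots,h\}$, and $g_i$ is standard Gaussian, all independently. Then every estimator satisfies*
$$\mathbb P\big(\|\widehat u-a\theta_{j_0}\|\ge a/4\ \big|\ \beta_0=1\big)\ge1/2.$$

*Proof.* Condition on $\beta_0=1$, on $j_0=j$, and on $\theta_l$ for $l\ne j$. The expected number of samples involving $\theta_j$ is $1+4\delta N/h\le5\delta N/h$. Given $\theta_j$, each of them has Kullback–Leibler divergence at most $a^2/2$ from the standard Gaussian law. So the mutual information between $\theta_j$ and the data is at most $\frac14\log k_0$.

By Fano's inequality [20], every guess of $\theta_j$ is wrong with probability at least
$$1-\frac{\frac14\log k_0+\log2}{\log k_0}\ge\frac12.$$
An estimate with error below $a/4$ would identify $\theta_j$. ∎

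The last lemma builds a path that visits $K$ competing signals in turn. Lasso paths are known to be complicated in the worst case [9, 17]; here we also need the path to be stable under the noise. We use the decomposition of $\mathbb R^m$ from Step 3.

**Lemma A.2.** *Let $K\ge16$, $m\ge K^9$, $0<a\le K/4$ and $\alpha>0$. There are $M>0$ and a matrix $A$, having the vectors $u^k=Me_0+ae_k$, $1\le k\le K$, among its columns, with the following property. If $y=u^k+(\epsilon,g,\xi)$, where $\epsilon$ and the entries of $\xi$ are $\pm1$ and $\|g\|_\infty\le K$, then $\|Az^t(y)-u^k\|\le3$ for some $t$.*

*Proof.* Let $R=\sqrt{m-K-1}$, so that $R>2K^4$. For $1\le l\le K$ and each vector $\zeta$ in the third factor with entries $\pm1$, put
$$p_{l,\zeta}=\Big(M-\frac{Rl^2}{2K}\Big)e_0+ae_l+\frac l{KR}\zeta.$$
The columns of $A$ are the vectors $u^l$ and $\Gamma p_{l,\zeta}$. We first choose $M$ large, and then $\Gamma$.

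Given $y$ as in the statement, let
$$c=\frac{M+\epsilon-1/k}{M-Rk^2/(2K)}.$$
For large $M$ we have $|c-1|\le1/K$ for all $k$ and $\epsilon$. The vector
$$cp_{k,\xi}-u^k=(\epsilon-1/k)e_0+(c-1)ae_k+\frac{ck}{KR}\xi$$
then has squared norm at most $4+1+4$. So it suffices to show that $cp_{k,\xi}=Az^t$ for some $t$.

The corresponding residual is
$$r=y-cp_{k,\xi}=\frac1ke_0+g+(1-c)ae_k+\Big(1-\frac{ck}{KR}\Big)\xi.$$
Completing the square, we find
$$\langle p_{l,\xi},r\rangle=\frac Mk+\frac{Rk}{2K}-\frac{R(l-k)^2}{2Kk}+\eta_l,\qquad\eta_l=a\langle e_l,r\rangle-\frac{clk}{K^2}.$$
Here $|\eta_l|\le a(K+1)+2\le K^2/2$. For $l\ne k$ the quadratic term exceeds $K^2$, so $l=k$ is the unique maximizer. Replacing $p_{l,\xi}$ by $p_{l,\zeta}$ with $\zeta\ne\xi$ strictly lowers the inner product. For large $M$, all these inner products are at least $1$.

The admissible $y$ form a compact set. So there is $\gamma>0$, independent of $y$, such that
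$$0<\langle p_{l,\zeta},r\rangle\le(1-\gamma)\langle p_{k,\xi},r\rangle\qquad\text{for }(l,\zeta)\ne(k,\xi).$$

Let $z$ have the single nonzero entry $c/\Gamma$, at the column $\Gamma p_{k,\xi}$, and set
$$\lambda=\frac{2\Gamma\langle p_{k,\xi},r\rangle}{1+2\alpha c/\Gamma}.$$
With $t=1/(1+\lambda)$, the optimality condition of (1) holds at the active column by the definition of $\lambda$. At every other column $A_j$ it requires $2|\langle A_j,r\rangle|\le\lambda$. For the columns $\Gamma p_{l,\zeta}$, this holds once $(1-\gamma)(1+4\alpha/\Gamma)\le1$. For the columns $u^l$, it holds for large $\Gamma$, because their inner products with $r$ stay bounded while $\lambda\to\infty$ uniformly in $y$. Thus $z=z^t(y)$ and $Az^t=cp_{k,\xi}$. ∎

The net and packing bounds used in Lemma 3.4 and Remark 5.2 can be found in [18], and the facts on subdifferentials in [3].

## References

[1] N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.* 18, 2009.

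[2] M.-F. Balcan, M. Khodak, D. Sharma and A. Talwalkar. Provably tuning the ElasticNet across instances. arXiv:2207.10199.

[3] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[4] J. Chirinos-Rodríguez, E. De Vito, C. Molinari, L. Rosasco and S. Villa. On learning the optimal regularization parameter in inverse problems. arXiv:2311.15845.

[5] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 2001.

[6] E. De Vito, M. Fornasier and V. Naumova. A machine learning approach to optimal Tikhonov regularization I: affine manifolds. arXiv:1610.01952.

[7] E. De Vito, Ž. Kereta and V. Naumova. Unsupervised parameter selection for denoising with the elastic net. arXiv:1809.08696.

[8] D. Hsu, S. M. Kakade and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17, 2012.

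[9] B. Gärtner, M. Jaggi and C. Maria. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geom.* 3, 2012. (The analogous construction for support vector machines.)

[10] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.* 12, 1960.

[11] J. Lehtinen et al. Noise2Noise: learning image restoration without clean data. *ICML*, 2018.

[12] K. Lounici, M. Pontil, S. van de Geer and A. B. Tsybakov. Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* 39, 2011.

[13] A. Madansky. Instrumental variables in factor analysis. *Psychometrika* 29, 1964.

[14] J. Tachella and M. Davies. Self-supervised learning from noisy and incomplete data. arXiv:2601.03244.

[15] J. Tachella, M. Davies and L. Jacques. UNSURE: self-supervised learning with unknown noise level and Stein's unbiased risk estimate. arXiv:2409.01985.

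[16] K. Varadarajan, S. Venkatesh, Y. Ye and J. Zhang. Approximating the radii of point sets. *SIAM J. Comput.* 36, 2007.

[17] J. Mairal and B. Yu. Complexity analysis of the Lasso regularization path. arXiv:1205.0079.

[18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[19] Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 1985.

[20] B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, Springer, 1997.

[21] H. Zou and T. Hastie. Regularization and variable selection via the elastic net. *J. R. Stat. Soc. B* 67, 2005.
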